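# Number and length of the stability regions of the constant cost dynamic lot size model with random demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limits of stability analysis by generalized solutions are determined for the dynamic lot size model with $T$ periods, set-up cost $c$ and holding cost $h$. First, the stability regions are counted. For independent demands with a fixed continuous distribution on a bounded interval away from zero, there are at least a constant times $T^{5/4}/(\ln T)^{11/8}$ regions with high probability, and $O(T^{5/4})$ on average. The optimal solution has only $T$. Secondly, the regions are measured, assuming also a density bounded below on some interval. For typical ratios $c/h$ between a constant and $T^{3/2}$, their length is $(c/h)^{5/6}/T$ up to logarithmic factors, while the region of the optimal solution has length at least of order $(c/h)^{3/2}/T$.

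**Keywords:** Inventory, dynamic programming, parametric programming, probabilistic analysis

## 1. Introduction

This paper determines how much is lost when the stability of a production plan is judged by its generalized solution. A generalized solution records the decisions of Wagner–Whitin's algorithm for all horizons up to $T$. Richter [9] found the exact interval of ratios $c/h$ on which it remains valid, and observed that finitely many such intervals cover all ratios. The plan itself may stay optimal beyond this interval, so his program goes on to inspect the neighbouring ones.

The dependence of the optimal plan on the set-up cost is well understood [1,4,5]. In particular, van Hoesel and Wagelmans [4] showed that the stability regions of all optimal solutions can be found with the same order of effort as Richter's algorithm. Two quantitative questions seem not to have been answered: (i) how many regions of generalized solutions there are, and (ii) how much shorter they are than the regions of the optimal solution.

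An elementary example with rapidly falling demand has $1+T(T-1)/2$ regions. The main results show that a loss by a power of $T$ also occurs for ordinary data. Let the demands be independent, identically and continuously distributed, and bounded away from zero and infinity. If their fluctuations have size $\sigma$, then the number of regions is
$$\min\{T^{3/2},\ \sigma^{-1/2}T^{5/4}\}$$
up to a factor $O((\ln T)^{11/8})$. Thus smaller fluctuations produce more regions. For a fixed distribution whose density is bounded below on some interval, and for typical $c/h$ between a constant and $T^{3/2}$, Richter's interval is too short by a factor of at least $(c/h)^{2/3}$, apart from logarithms. Since his formulae are exact, no refinement of them can remove this loss.

The proofs rest on the fact that a last lot of about $\ell$ periods is determined on the scale $\ell^{2/3}$. This scale is familiar from Brownian motion with parabolic drift [2]. The bisection argument in Section 4 adapts the decomposition by scales which Otto, Palmieri and Wagner [8] use for minimizing curves in a Brownian potential, and which goes back to Leighton and Shor [7]. Their models differ from the present one, and their theorems are not used. The model and the facts needed from [9] are recalled first.

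## 2. The dynamic lot size problem

Let $T\ge3$, and let $c$, $h$ and the demands $d_1,\dots,d_T$ be positive. Production $x_t\ge0$ and stock $y_t\ge0$ are to be chosen so that
$$c\sum_{t=1}^T\operatorname{sign}x_t+h\sum_{t=1}^Ty_t\to\min,\qquad y_t=y_{t-1}+x_t-d_t,\qquad y_0=y_T=0 .$$
Only $\lambda=c/h$ matters, so all costs will be divided by $h$.

Optimal solutions produce only when the stock is empty [9,11]. A *plan* for $t$ periods is therefore a sequence $0=s_0<s_1<\dots<s_m=t$, which divides the periods into *lots* $(s_{i-1},s_i]$. In a lot $(k,l]$, period $j$ has *age* $j-k-1$. The demand and the holding cost of this lot are
$$d(k,l)=\sum_{j=k+1}^ld_j,\qquad w(k,l)=\sum_{j=k+1}^l(j-k-1)d_j .$$
For $k\le u\le l$,
$$w(k,l)=w(k,u)+w(u,l)+(u-k)\,d(u,l).\tag{1}$$

The minimal costs are given by
$$f_0=0,\qquad f(k,t)=f_k+\lambda+w(k,t),\qquad f_t=\min_{0\le k<t}f(k,t).$$
A *generalized solution* is a vector $K=(k(1),\dots,k(T))$ of minimizers. The numbers of set-ups are $N(0)=0$ and $N(t)=N(k(t))+1$. Both $k(t)$ and $N(t)$ are nondecreasing in $t$ [9, (8) and Lemma 1]. For $k<t$ with $N(k)\ne N(k(t))$ put
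$$r(k,t)=\frac{f(k,t)-f_t}{N(k(t))-N(k)},$$
and let
$$\mathrm{low}=\max\{r(k,t):N(k)>N(k(t))\},\qquad \mathrm{up}=\min\{r(k,t):N(k)<N(k(t))\},\tag{2}$$
with the values $-\infty$ and $+\infty$ for empty sets. By [9, Theorem 4], $K$ is valid for a ratio $\lambda'>0$ if and only if $\lambda+\mathrm{low}\le\lambda'\le\lambda+\mathrm{up}$. This interval is the *stability region* of $K$. The number of these regions is denoted by $R$.

For example, $d=(2,3,5,4)$ gives $R=5$:

| Region | $K$ | Optimal plan |
|---|---|---|
| $0<\lambda\le3$ | $(0,1,2,3)$ | $(0,1,2,3,4)$ |
| $3\le\lambda\le4$ | $(0,0,2,3)$ | $(0,2,3,4)$ |
| $4\le\lambda\le10$ | $(0,0,2,2)$ | $(0,2,4)$ |
| $10\le\lambda\le18$ | $(0,0,0,2)$ | $(0,2,4)$ |
| $18\le\lambda$ | $(0,0,0,0)$ | $(0,4)$ |

For $\lambda=7$ formula (2) yields $[4,10]$, although the plan is optimal on $[4,18]$.

## 3. Boundaries of the stability regions

A demand vector will be called *generic* if no nontrivial integer combination of its components vanishes. A plan is determined by its vector of ages, so different plans for the same $t$ then have different holding costs.

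For $1\le m\le t$ consider the unique best plan for $t$ periods with exactly $m$ lots. Let $H_m(t)$ be its holding cost and $(k_m(t),t]$ its last lot. Put
$$\tau_m(t)=t-k_m(t),\qquad\text{and, for } m<t,\qquad \lambda_m(t)=H_m(t)-H_{m+1}(t).$$
The first lemma follows from a standard exchange argument (compare [1,5]), which is included for completeness.

**Lemma 1.** *For generic demand,*
$$\lambda_1(t)>\dots>\lambda_{t-1}(t)>0\qquad\text{and}\qquad k_1(t)\le\dots\le k_t(t).$$

**Proof.** Let $s,s'$ be plans for $t$ periods with $s_{i+1}\ge s'_{i+2}$ for some $i\ge0$, and take the least such $i$. Then $s_i<s'_{i+1}<s'_{i+2}\le s_{i+1}$. Form the plans
$$(s_0,\dots,s_i,s'_{i+2},\dots,t)\qquad\text{and}\qquad(s'_0,\dots,s'_{i+1},s_{i+1},\dots,t).$$
The first has one lot fewer than $s'$, and the second has one more than $s$. By (1), the exchange lowers the sum of the two holding costs by $(s'_{i+1}-s_i)\,d(s'_{i+2},s_{i+1})\ge0$.

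For the best plans with $m-1$ and $m+1$ lots, the index $i=m-2$ satisfies the condition. Hence $2H_m(t)\le H_{m-1}(t)+H_{m+1}(t)$. Equality would imply the same equality for the age vectors. All $m$ periods of age zero in the plan with $m$ lots would then have age zero in the plan with $m-1$ lots, which is impossible. Also $\lambda_{t-1}(t)=H_{t-1}(t)>0$.

Now let $s,s'$ be the best plans with $m$ and $m+1$ lots. If $s_{m-1}>s'_m$, the exchange applies with some $i\le m-2$, and both new plans must be best plans. The first has $m$ lots and last lot $(s'_m,t]$. This contradicts the uniqueness of $s$. $\square$

Thus the optimal plan for $t$ periods passes from $m+1$ to $m$ lots at $\lambda=\lambda_m(t)$. A pair $(t,m)$ with $1\le m<t\le T$ will be called *critical* if $\tau_m(t)>\tau_{m+1}(t)$.

**Theorem 1.** *For generic demand the optimal solution has $T$ stability regions, and $R-1$ is the number of critical pairs. Moreover,*
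$$T\le R\le 1+T(T-1)/2,$$
*and the upper bound is attained for every $T$.*

**Proof.** The first assertion follows from Lemma 1. As $\lambda$ varies, $k(t)$ changes exactly at the values $\lambda_m(t)$ with $(t,m)$ critical. For fixed $t$ these values are distinct. Such a value also differs from every $\lambda_{m'}(t')$ with $t'<t$, because the difference is an integer combination of demands in which $d_t$ has the coefficient $\tau_m(t)-\tau_{m+1}(t)\ne0$. The components of $K$ are monotone in $\lambda$, so no $K$ occurs twice. This proves the formula for $R$. The bounds follow, since $(t,1)$ is critical for every $t\ge2$.

Finally, choose generic demands with $d_j>T\,d(j,T)$ for all $j<T$. For $m<t$, the plan with set-ups in periods $1,\dots,m$ has holding cost less than $d_m$. Any other plan with $m$ lots lacks a set-up in some period $j\le m$ and has holding cost at least $d_j\ge d_m$. Hence $k_m(t)=m-1$, and all pairs are critical. $\square$

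In the example, which can be made generic by an arbitrarily small perturbation, the critical pairs are $(2,1)$, $(4,2)$, $(3,1)$ and $(4,1)$. They give the boundaries $3$, $4$, $10$ and $18$.

**Lemma 2.** *Let the demand be generic with $0<a\le d_j\le1$, and put $\gamma=\sqrt{5/a}$. If $m<t$ and $L$ is the greatest lot length in the best plan with $m$ lots, then*
$$aL^2/5\le\lambda_m(t)\le(t/m)^2 .$$
*Consequently $t/m\le L\le\gamma t/m$, and this also holds for $m=t$.*

**Proof.** Since $L\ge2$, halving the longest lot saves at least $a\lfloor L/2\rfloor\lceil L/2\rceil\ge aL^2/5$ by (1). The best plan with $m+1$ lots contains at least $m/2$ disjoint pairs of adjacent lots. One pair covers at most $2t/m$ periods, and merging it costs at most $(t/m)^2$. $\square$

## 4. Number of stability regions

From now on the demand is drawn at random and then given to the planner. It is assumed that
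$$d_t=\mu+\sigma\xi_t\in[a,1],\qquad a>0,\quad 0<\sigma\le1,\tag{3}$$
where the $\xi_t$ are independent and have a common distribution on $[-1,1]$ with mean zero and without atoms. After a change of units, every continuous distribution on a bounded interval away from zero has this form with $\sigma=1$. The demand is generic with probability one.

The letter $C$ denotes positive constants, not always the same, which depend only on $a$ and on the distribution of $\xi_1$. Put
$$\Delta(\ell)=\bigl(1+(\sigma\ell)^{2/3}\bigr)(\ln T)^{11/6}.$$

The lower bound on $R$ will follow from the fact that the last lot is close to the average lot.

**Lemma 3.** *Under (3) there is an event $G$ of probability at least $1-T^{-2}$ on which*
$$|\tau_m(t)-t/m|\le C\Delta(t/m)\qquad\text{for all }1\le m\le t\le T .$$

**Proof.** For integers $0\le p<v\le T$ and $1\le n\le v-p$, let $D(p,v,n)$ be the *even division* of $(p,v]$ by the points $p+\lfloor i(v-p)/n\rfloor$, $0\le i\le n$. For $n\ge2$ put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. If $p+n_1\le q\le v-n_2$, let $e=e(p,q,v,n)$ be the age vector of $D(p,v,n)$ minus that of $D(p,q,n_1)$ followed by $D(q,v,n_2)$. Its components outside $(p,v]$ are zero.

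Let $G$ be the event that the demand is generic and all these vectors satisfy
$$|e\cdot\xi|\le\|e\|_2\sqrt{12\ln T}.\tag{4}$$
Hoeffding's inequality [3] states that $P(e\cdot\xi>z\|e\|_2)\le\exp(-z^2/2)$ for every fixed vector $e$ and $z>0$. There are fewer than $T^4/2$ vectors, so $P(G)\ge1-T^{-2}$.

Assume $G$, and fix the best plan for $t$ periods with $m$ lots. Its greatest lot length $L$ is at most $\gamma t/m$. Take any block of $M\ge2$ consecutive lots. Bisect it repeatedly, splitting $n$ lots into the first $n_1$ and the last $n_2$, until single lots remain. A block $I$ that is split in this process has a beginning $p$, a splitting point $q$ and an end $v$. Let $n_I=n$ be its number of lots, and put
$$e_I=e(p,q,v,n),\qquad z_I=\frac{q-p}{n_1}-\frac{v-q}{n_2}.$$
There are at most $\lceil\log_2M\rceil$ levels, so $\sum_In_I\le CM\ln T$.

First $e_I$ is estimated. Before rounding, corresponding points of its two divisions differ by at most $n_1n_2|z_I|/n$. After rounding they differ by at most $g=n|z_I|+1$. All lots of both divisions have length at most $L$, so every component of $e_I$ is at most $L$ in absolute value.

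The block has at most $nL$ periods. If a period lies in lots with the same index in both divisions, its component is at most $g$ in absolute value. Every other period lies between two corresponding points, and there are at most $ng$ of these. Therefore $\|e_I\|_1\le2ngL$ and
$$\|e_I\|_2^2\le2ngL^2\le2n^2L^2(1+|z_I|).$$
With $A=5\sigma L\sqrt{\ln T}$, inequality (4) gives
$$\sigma|e_I\cdot\xi|\le A\,n_I\,(1+|z_I|^{1/2}).\tag{5}$$

Next the chosen block is compared with its even division into $M$ lots. A division with lengths $\ell_1,\dots,\ell_M$, mean length $\bar\ell$ and age vector $\alpha$ has holding cost
$$\frac\mu2\sum_i\ell_i(\ell_i-1)+\sigma\,\alpha\cdot\xi .$$
For the even division, $\sum_i\ell_i^2-M\bar\ell^{\,2}\le M/4$. For the actual lots, repeated decomposition of the variance into two groups gives
$$\sum_i\ell_i^2-M\bar\ell^{\,2}=\sum_I\frac{n_1n_2}{n_I}z_I^2\ge\frac29\sum_In_Iz_I^2 .$$
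The age vector of the even division minus the actual age vector is the telescoping sum $\sum_Ie_I$. The even division cannot be cheaper than the actual lots. Since $a\le\mu\le1$, it follows from (5) that
$$\frac a9\sum_In_Iz_I^2\le\frac M8+A\sum_In_I(1+|z_I|^{1/2}).$$
Young's inequality gives $A|z|^{1/2}\le az^2/18+CA^{4/3}$, and $A\le1+A^{4/3}$. Hence
$$\sum_In_Iz_I^2\le C(1+A^{4/3})M\ln T .$$

Keep only the term of the whole block, for which $n_I=M$. It shows that in *every* block the mean lot lengths of the two halves differ by at most $C(1+A^{2/3})\sqrt{\ln T}$.

Now start with the whole plan and pass repeatedly to the second half. The last lot is reached after at most $\lceil\log_2m\rceil$ steps, and each step changes the mean length by at most this amount. Thus
$$|\tau_m(t)-t/m|\le C(1+A^{2/3})(\ln T)^{3/2}\le C\Delta(t/m).\qquad\square$$

For the upper bound it will be shown that few lengths can occur for the last lot at all. This needs an estimate for random walks.

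**Lemma 4.** *Let $(\xi'_j)$ be an independent copy of the sequence $(\xi_j)$ in (3), and put*
$$U=\max_{1\le i\le n}\frac{\xi_1+\dots+\xi_i}{i},\qquad V=\min_{1\le j\le n}\frac{\xi'_1+\dots+\xi'_j}{j},\qquad\theta=\frac4a .$$
*Then $P(U\le V+\theta/\sqrt n)\le C/n$.*

**Proof.** Let $Y_i$ be the partial sums of bounded, independent and identically distributed variables. Kac's formula [6] states that
$$E\max(0,Y_1,\dots,Y_n)=\sum_{i=1}^n\frac{EY_i^+}{i}.$$
Subtracting the formula for $n-1$ and reversing the order of the summands gives $E(\min_{1\le i\le n}Y_i)^+=EY_n^+/n$. The event that this minimum equals $Y_1$ is independent of $Y_1$. Its probability is at least $P(\min_iY_i\ge0)$. Hence
$$P\Bigl(\min_{1\le i\le n}Y_i\ge0\Bigr)\,EY_1^+\le EY_n^+/n .\tag{6}$$

Put $\beta=E\xi_1^+=E(-\xi_1)^+>0$. Let $\psi(z)=1+z$ for $z\ge0$ and $\psi(z)=\exp(-z^2/2)$ for $z<0$. For $|z|\le\beta\sqrt n/2$, apply (6) to the summands $z/\sqrt n-\xi_i$ and to the summands $z/\sqrt n+\xi'_i$. In both cases $EY_1^+\ge\beta/2$. Also $EY_n^+\le C\sqrt n\,\psi(z)$, by the variance bound for $z\ge0$ and by integrating Hoeffding's inequality for $z<0$. Therefore
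$$P(U\le z/\sqrt n)\le C\psi(z)/\sqrt n,\qquad P(V\ge-z/\sqrt n)\le C\psi(z)/\sqrt n .\tag{7}$$

It suffices to treat large $n$. By Chebyshev's inequality for the means of all $n$ terms, $U\ge-\beta/4$ and $V\le\beta/4$ hold except with probability $C/n$. Suppose that they hold and that $U\le V+\theta/\sqrt n$. Then $j=\lceil U\sqrt n\rceil$ satisfies
$$U\le j/\sqrt n,\qquad V\ge-(\theta+1-j)/\sqrt n .$$
Both $|j|$ and $|\theta+1-j|$ are at most $\beta\sqrt n/4+\theta+1\le\beta\sqrt n/2$. By (7) and the independence of $U$ and $V$, this case has probability at most
$$\frac Cn\sum_{j\in\mathbb Z}\psi(j)\,\psi(\theta+1-j),$$
and the series converges. $\square$

**Lemma 5.** *Assume (3), and fix $t\le T$ and $\ell\ge1$. The number of critical pairs $(t,m)$ with $t/m\le\ell$ is at most $\gamma\ell$, and its expectation is at most $C\sigma^{-2/3}\ell^{1/3}$.*

**Proof.** By Lemmas 1 and 2, these pairs have distinct values $\tau_m(t)\le\gamma\ell$. This gives the first assertion. Fewer than $2\gamma$ of them have $\tau_m(t)>t/2$. It is therefore enough to prove
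$$P(\tau_m(t)=q\text{ for some }m)\le C(\sigma q)^{-2/3}\qquad(1\le q\le t/2)\tag{8}$$
and to sum over $q\le\gamma\ell$.

Put $n=\lfloor(\sigma q)^{2/3}/2\rfloor\le q/2$. If $n=0$, then (8) is trivial, so let $n\ge1$. Write $S_i=d(t-i,t)$. Suppose that $\tau_m(t)=q$, and let $v$ be the total length of the last two lots.

By (1), dividing these $v$ periods at $t-i$ costs $w(t-v,t)-(v-i)S_i$. Hence $(v-i)S_i\le(v-q)S_q$ for $1\le i<v$. The same is trivially true for $v\le i\le t$. For $1\le i,j\le n$, the indices $q+i$ and $q-j$ yield
$$(v-q)(S_{q+i}-S_q)\le iS_{q+i},\qquad jS_{q-j}\le(v-q)(S_q-S_{q-j}).$$
Since $S_{q+i}-S_{q-j}\le2n$ and $S_{q-j}\ge aq/2$, it follows that
$$\frac{S_{q+i}-S_q}{i}\le\frac{S_{q+i}}{S_{q-j}}\cdot\frac{S_q-S_{q-j}}{j}\le\frac{S_q-S_{q-j}}{j}+\frac{4n}{aq}.$$

This condition no longer involves $m$ or $v$. The means on its two sides are taken over disjoint sets of periods. Subtract $\mu$, divide by $\sigma$ and use $n^{3/2}\le\sigma q$. The condition then implies an event of the form in Lemma 4, which proves (8). $\square$

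**Theorem 2.** *Assume (3), and put $B=\min\{T^{3/2},\sigma^{-1/2}T^{5/4}\}$. Then*
$$P\Bigl(R\ge\frac{B}{C(\ln T)^{11/8}}\Bigr)\ge1-T^{-2}\qquad\text{and}\qquad ER\le CB .$$

**Proof.** Let $m_0=\varepsilon(B/T)(\ln T)^{-11/8}$ with a small constant $\varepsilon>0$. Take $m\le m_0$ and $T/2\le t\le T$, so that $m<t$. On $G$, Lemma 3 gives
$$\tau_m(t)-\tau_{m+1}(t)\ge\frac{T}{4m^2}-C\Delta(T/m).$$
By the choice of $m_0$,
$$\frac{m^2}{T}\Delta(T/m)=\Bigl(\frac{m^2}T+\frac{\sigma^{2/3}m^{4/3}}{T^{1/3}}\Bigr)(\ln T)^{11/6}\le\varepsilon^2+\varepsilon^{4/3}.$$
For small $\varepsilon$ all these pairs are therefore critical. If $m_0\ge1$, Theorem 1 gives $R\ge Tm_0/4$. If $m_0<1$, the same follows from $R\ge T$. This proves the lower bound.

For each $t$, fewer than $T/\ell$ values of $m$ satisfy $t/m>\ell$. Theorem 1 and Lemma 5 give, for every $\ell\ge1$,
$$ER\le1+T\bigl(T/\ell+C\min\{\ell,\sigma^{-2/3}\ell^{1/3}\}\bigr).$$
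Take $\ell=T^{1/2}$ if $\sigma\le T^{-1/2}$, and $\ell=\sigma^{1/2}T^{3/4}$ otherwise. $\square$

For a fixed distribution, Markov's inequality now shows that $\ln R/\ln T\to5/4$ in probability. A program which lists the $T$ optimal plans by passing through neighbouring generalized solutions visits $T^{5/4+o(1)}$ regions.

The first assertion of Lemma 5 uses no randomness. Hence $R=O(T^{3/2})$ for every generic demand in $[a,1]$. The case $\sigma=T^{-1/2}$ shows that this exponent cannot be lowered either.

## 5. Length of the stability regions

A large number of regions does not by itself imply that the region containing a given ratio is short, because the boundaries might occur in clusters. The next theorem excludes this.

In this section the demands are independent and have a fixed common density on $[a,1]$, $a>0$, which is bounded below by a positive constant on some interval. Thus (3) holds with $\sigma=1$. Constants may depend on the density.

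**Theorem 3.** *Under these assumptions there is a constant $\lambda_0\ge1$ such that, for every fixed $\lambda$ with $\lambda_0\le\lambda\le T^{3/2}$, the bounds (2) satisfy*
$$\mathrm{up}-\mathrm{low}\le C\,\frac{\lambda^{5/6}(\ln T)^{17/6}}{T}$$
*with probability at least $1-3T^{-2}$.*

**Proof.** Each new set-up gives the recursion a fresh chance of a near tie, and one near tie on each side is enough. The proof makes this precise in four steps.

*Step 1: constants.* Let the density be bounded below on $(a_1,a_2)$. The sum of $j$ demands then has a density bounded below on every compact subinterval of $(ja_1,ja_2)$. These open intervals cover $[\rho-1,\infty)$ for some constant $\rho\ge2$. By compactness there is a constant $p>0$ such that every interval $I\subset[\rho-1,\rho+2]$ satisfies
$$P(d_1+\dots+d_j\in I\text{ for some }j\le n)\ge p|I|,\qquad n=\lceil(\rho+2)/a\rceil .\tag{9}$$

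Almost surely $\lambda$ differs from all $\lambda_m(t)$, so that $k(t)$ and $N(t)$ are unique. By Lemma 2, all lots of optimal plans have length at most $L=\gamma\sqrt\lambda$. Choose $\lambda_0$ so large that $\lambda/L>n$. Since $T\ge\lambda_0^{2/3}$, it may also be assumed that $T$ is large. In particular $L\le\gamma T^{3/4}<T/2$.

For $t\ge T/2$, merging the last two lots would save $\lambda$ and cost at most $L(t-k(t))$. Hence
$$t-k(t)>n\qquad(t\ge T/2).\tag{10}$$

*Step 2: thresholds.* As in the geometric algorithms for this model [10], the recursion is written as a minimum of linear functions. For $u\ge T/2$, $0\le k\le u$ and $x\ge0$, put
$$\varphi_u(k,x)=f_k+w(k,u)+(u-k)x,$$
and let $\kappa_u(x)$ be the largest minimizing $k$. The function $\kappa_u$ is nondecreasing and right-continuous. It equals $k(u)$ at $x=0$, and $u$ for large $x$. Since $N$ is nondecreasing, there is a number $X_u>0$, determined by $d_1,\dots,d_u$, such that
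$$N(\kappa_u(x))=\begin{cases}N(u)-1,&x<X_u,\\ N(u),&x\ge X_u.\end{cases}$$
By (1), $f(k,t)=\varphi_u(k,d(u,t))+\lambda+w(u,t)$ for $k\le u<t$. Together with (10), this gives
$$k(t)=\kappa_u(d(u,t))\qquad(u<t\le u+n).\tag{11}$$
In particular, $N(u+1)>N(u)$ if and only if $d_{u+1}\ge X_u$.

*Step 3: many thresholds are within reach.* Call $u$ *ready* if $\rho<X_u\le\rho+1$. Let $u-1\ge T/2$. Then $\kappa_u(\rho)<u$, because
$$\varphi_u(k(u),\rho)\le f_u-\lambda+L\rho<f_u=\varphi_u(u,\rho).$$
For $k<u$ one has $\varphi_u(k,\rho)=\varphi_{u-1}(k,d_u+\rho)+\rho$. Therefore $\kappa_u(\rho)=\kappa_{u-1}(d_u+\rho)$. It follows that $N(\kappa_u(\rho))<N(u)$, that is $X_u>\rho$, in each of the two cases
$$N(u)>N(u-1),\qquad X_{u-1}>\rho+1 .$$

Let $u'<u''$ be consecutive periods after $T/2+1$ in which $N$ increases. Then $X_{u''-1}\le1$. By the two cases just noted, the first $u\ge u'$ with $X_u\le\rho+1$ is ready, and it precedes $u''$. Since $N(t)=N(k(t))+1$, the function $N$ increases at least once in any $\lceil L\rceil$ consecutive periods. Thus $[T/2,T-n]$ contains at least $T/(C\sqrt\lambda)$ ready periods.

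Let $u_1$ be the first ready period from $T/2$ on, and $u_{i+1}$ the first from $u_i+n$ on. These are stopping times. As $n$ is constant, there is a nonrandom integer $Q\ge T/(C\sqrt\lambda)$ with $u_Q\le T-n$. Put $\eta=2\ln T/(pQ)$, which is at most $1$ for large $T$.

Given the demands up to $u=u_i$, inequality (9) shows that, with probability at least $p\eta$, some $t\in(u,u+n]$ satisfies
$$X_u<d(u,t)<X_u+\eta .\tag{12}$$
The outcome is known by period $u_i+n\le u_{i+1}$. Hence (12) fails for all $i\le Q$ with probability at most $(1-p\eta)^Q\le T^{-2}$. The same holds for
$$X_u-\eta<d(u,t)<X_u .\tag{13}$$
With probability at least $1-3T^{-2}$, therefore, $G$ holds and each of (12) and (13) occurs for some pair $(u,t)$.

*Step 4: near ties.* Consider such a pair, and put $m=N(u)$. By (11), $N(u+n)$ is $m$ or $m+1$. Lemma 3 and $u/m\le L$ give
$$k(u+n)-k(u)\le n+\frac um-\frac u{m+1}+C\Delta(L)\le n+\frac{L^2}u+C\Delta(L).$$
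Since $\lambda/T\le\lambda^{1/3}$, this is at most $J=C\lambda^{1/3}(\ln T)^{11/6}$.

Let $k^-$ and $k^+$ be the smallest and the largest minimizer of $\varphi_u(\cdot,X_u)$. They are the left and right limits of $\kappa_u$ at $X_u$, so $N(k^-)=m-1$ and $N(k^+)=m$. Since $d(u,u+n)\ge\rho+2>X_u$, the indices $k^-$, $k^+$ and $k(t)$ all lie between $k(u)$ and $k(u+n)$.

The linear functions $\varphi_u(k^\pm,x)-\varphi_u(k(t),x)$ therefore have slopes of absolute value at most $J$. They are nonpositive at $X_u$. Evaluating them at $x=d(u,t)$ yields
$$f(k^\pm,t)-f_t\le J\eta .$$

In case (12), $N(k(t))=N(k^-)+1$, so $\mathrm{up}\le r(k^-,t)\le J\eta$. In case (13), $N(k(t))=N(k^+)-1$, so $\mathrm{low}\ge r(k^+,t)\ge-J\eta$. Finally, $2J\eta\le C\lambda^{5/6}(\ln T)^{17/6}/T$. $\square$

For most ratios this bound is sharp up to the logarithm, and the optimal solution is much more stable.

**Corollary.** *Under the same assumptions let $\lambda_0\le\Lambda\le T^{3/2}/2$. Draw $\lambda$ uniformly from $[\Lambda,2\Lambda]$, independently of the demand. Let $W$ and $W^*$ be the lengths of the stability regions of the generalized and of the optimal solution at $\lambda$. For every $\varepsilon>0$, with probability at least $1-C\varepsilon-3T^{-2}$,*
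$$\varepsilon\,\frac{\Lambda^{5/6}}T\le W\le C\,\frac{\Lambda^{5/6}(\ln T)^{17/6}}T\qquad\text{and}\qquad W^*\ge\varepsilon\,\frac{\Lambda^{3/2}}T .$$
*On this event $W^*/W\ge\varepsilon\Lambda^{2/3}/(C(\ln T)^{17/6})$.*

**Proof.** The upper bound is Theorem 3. By Lemma 2, a boundary $\lambda_m(t)\le2\Lambda$ has $t/m\le\gamma\sqrt{2\Lambda}$. By Lemma 5, the expected number of regions of generalized solutions meeting $[\Lambda,2\Lambda]$ is therefore at most $CT\Lambda^{1/6}$. Those shorter than $\varepsilon\Lambda^{5/6}/T$ have expected total length at most $C\varepsilon\Lambda$.

Again by Lemma 2, $\lambda_m(T)\ge\Lambda$ implies $m\le T/\sqrt\Lambda$. So at most $2T/\sqrt\Lambda$ regions of optimal solutions meet $[\Lambda,2\Lambda]$. Those shorter than $\varepsilon\Lambda^{3/2}/T$ have total length at most $2\varepsilon\Lambda$. $\square$

In the example of Section 2, the ratio $W^*/W$ at $\lambda=7$ is $14/6$. For random demand as above and typical $c/h$ near $T^{3/2}$, it is at least of order $T/(\ln T)^{17/6}$. A decision maker who reads robustness from (2) then sees only a vanishing fraction of the ratios for which the plan is optimal. The exact powers of the logarithm in Theorems 2 and 3 remain open, as does the case of demand distributions with atoms.
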